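# Finding the Source Beyond Polynomial Growth: Exact Growth Thresholds for Complete Detection on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an epidemic starts at the root of a polynomially growing tree with sufficiently balanced branches, one snapshot reveals the source with probability tending to one. We determine how far polynomial growth can be relaxed. Suppose that the source has $d\ge3$ branches, each with asymptotically between $be^{g(r)}$ and $ce^{g(r)}$ nodes at distance $r$. Here $g$ is smooth, concave, unbounded and sublinear, and $b<c<(d-1)b$. Spreading times are exponential, and the estimator sees the unlabeled infected tree with its boundary edges. We prove that complete detection on all such trees is possible if and only if $\sqrt r\,g'(r)\to0$. On all such trees without leaves, it is possible if and only if $\sqrt{\sigma(r)}\,g'(r)\to0$, where $\sigma e^{g(\sigma)}=r$. Thus growth $\exp(r^\beta)$ is allowed exactly for $\beta<1/2$ in the first case, and growth $\exp(r/\ln^\beta r)$ exactly for $\beta>1/2$ in the second. The rumor center attains the first threshold. A new estimator, which is given the growth parameters, attains the second. We also show that the published guarantee for the infected tree entropy estimator fails without a degree hypothesis, and prove a repaired version up to the first threshold.

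**Additional Key Words and Phrases:** Source detection, geometric trees, intermediate growth, structural entropy, flows

## 1 INTRODUCTION

Rumors, malware and diseases are usually noticed long after they begin to spread. An investigator then knows which nodes are affected, but not when they were reached. Whether this record identifies the origin depends on the network, and in particular on how quickly the network expands.

For the **susceptible-infected** (**SI**) model on trees, two regimes are understood. On regular trees, no estimator has a limiting detection probability above $1/2$ [9, 10]. On *geometric trees*, whose branches have between $br^\alpha$ and $cr^\alpha$ nodes at depth $r$, detection can be *asymptotically complete*: its probability tends to one. Shah and Zaman [9, 10] proved this for the rumor center when the source degree $d$ exceeds $c/b+1$. Zhang et al. [13, Theorem 3] stated a corresponding result for their **infected tree entropy** (**ITE**) estimator. These results leave open all growth rates between polynomial and exponential.

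We locate the boundary in this gap. It is governed by a comparison of two lengths. If a branch has about $e^{g(r)}$ nodes at depth $r$, a displacement of order $1/g'(r)$ changes its volume by a constant factor. A convincing imitation of the source can therefore lie at that distance, but no closer. The second length is the accuracy with which a snapshot dates the infection of a node. In the worst case this is $\sqrt r$ on general trees, but it is much smaller on trees without leaves, where many rays can be averaged. Complete detection is possible exactly when the second length is negligible compared with the first.

Our contributions are the following. The first two concern concave growth exponents $g$ and keep the balance condition $c<(d-1)b$ of [9, 10].

- **General trees.** The rumor center achieves complete detection whenever $\sqrt r\,g'(r)\to0$. This needs only spreading times of finite variance, whereas [10] assumes polynomial growth and an exponential moment.
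- **Leafless trees.** For exponential spreading times, a new estimator achieves complete detection under the weaker condition $\sqrt{\sigma(r)}\,g'(r)\to0$. This includes every growth rate $\exp(r^\beta)$ with $\beta<1$. The estimator uses the growth parameters and the boundary edges.
- **Optimality.** For exponential spreading times and $b<c$, both conditions are necessary. When one fails, a single bounded-degree tree of the corresponding class defeats every label-free estimator along a sequence of infection sizes.
- **The ITE estimator.** We give a counterexample to [13, Theorem 3] as stated. Under a degree bound and two balance inequalities, we prove its conclusion throughout the range $\sqrt r\,g'(r)\to0$. For $b<c$, neither ITE nor the rumor center passes this threshold, even on leafless trees.

**Organization.** Section 2 reviews earlier work. Section 3 sets up the model, and Section 4 describes the new algorithm. Section 5 states the results, Section 6 proves them, and Section 7 concludes.

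## 2 RELATED WORKS

### 2.1 Source Detection in Networks

Shah and Zaman [9] introduced rumor centrality and proved complete detection on geometric trees. In [10] they allowed general spreading times with an exponential moment, and discussed detectability as a function of growth by contrasting the polynomial and exponential cases. This is the closest earlier result. Our Theorem 1 follows their plan of proving that branch sizes concentrate, with a sharper estimate.

Luo et al. [7] treated two sources on geometric trees. Zhang et al. [13] derived the ITE estimator from the structural entropy of Li and Pan [6]. On regular trees, the appropriate goal is a confidence set of bounded size [1, 5]. A recent survey is [12]. We know of no earlier threshold for complete detection at intermediate growth.

### 2.2 Flows and Indistinguishability on Trees

Weighting observations by a unit flow, and bounding the error by the energy of the flow, is a classical idea. We take it from the broadcasting problem of Evans et al. [3]; see also [8]. Amir and Yang [2] study other random processes on trees of intermediate growth, where level sizes alone also fail to determine the behavior.

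Our impossibility proof uses the standard reduction to testing through Hellinger affinity [11, Chapter 2]. Making many starting points indistinguishable is also the method used for random walks by Goenka et al. [4]. Here the additional task is to place such points, at infinitely many scales, inside one tree of prescribed growth.

## 3 INFORMATION SOURCE ESTIMATORS

### 3.1 Spreading Model

The network is a locally finite tree $\mathcal G$ with source $v^*$. Edges carry independent spreading times, exponential with mean one unless stated otherwise. The infection time $S(x)$ of a node $x$ is the sum of the spreading times between $v^*$ and $x$. Let $I_t=\{x:S(x)\le t\}$. Let $G_N$ be the subtree formed by the first $N$ infected nodes, and let $\tau_N$ be the time at which it is completed. Any ties are ordered with parents first.

The *level* of a node is its distance from $v^*$. A *branch* at $x$ is a component of $\mathcal G-x$. We write $B(x,r)$ for the ball of radius $r$ about $x$, and put $B(r)=B(v^*,r)$ and $W(r)=|B(r)|$. A set $A$ together with its neighbors is denoted by $\bar A$. "With high probability" (w.h.p.) means with probability tending to one.

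### 3.2 Source Detection Problem

As in [13], we observe $G_N$ and its boundary edges, so the degree in $\mathcal G$ of each infected node is known. An *estimator* is a possibly randomized rule that selects an infected node and commutes with isomorphisms of the observation. Thus it cannot use the names of the nodes. It may depend on the parameters introduced below. Its probability of selecting $v^*$ is $\mathbf P_c$.

### 3.3 Geometric Trees with General Growth

**Definition 1 (Growth Profile).** A growth profile is a function $f=e^g$, where $g:[0,\infty)\to[0,\infty)$ is continuously differentiable, concave and unbounded, and $g'(r)\to0$.

For such a profile, $g'>0$, $g(r)=o(r)$, and

$$e^{\ell g'(r+\ell)}\le \frac{f(r+\ell)}{f(r)}\le e^{\ell g'(r)}\qquad(r,\ell\ge0).\tag{1}$$

Put $F(r)=\sum_{j=1}^r f(j)$, and define $\sigma(r)$ by

$$\sigma(r)\,f(\sigma(r))=r.$$

Then $\sigma(r)\le r$, $\sigma(r)\to\infty$, and $\sigma(r)/r$ is decreasing.

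**Definition 2 ($f$-Geometric Tree).** Let $d\ge3$ and $0<b\le c$. The class $\mathcal T=\mathcal T(f,b,c,d)$ consists of the trees whose source has degree $d$ and satisfies

$$b\le\liminf_{r\to\infty}\frac{n_i(r)}{f(r)}\le\limsup_{r\to\infty}\frac{n_i(r)}{f(r)}\le c\qquad(1\le i\le d).$$

Here $n_i(r)$ counts the level-$r$ nodes in the $i$-th branch at $v^*$. The class $\mathcal L$ consists of the trees in $\mathcal T$ that have no leaves.

The geometric trees of [9, 10, 13] with $\alpha>0$ belong to $\mathcal T$ for $f(r)=(1+r)^\alpha$.

### 3.4 The Rumor Center and the ITE Estimator

We need only two properties of the rumor center [9]. If every branch at $x$ has fewer than $N/2$ infected nodes, then $x$ is the unique rumor center. If some branch has more than $N/2$, then $x$ is not a rumor center.

For $x\in G_N$, let $N_1,\dots,N_q$ be the sizes of the components of $G_N-x$. Let $V_j$ be the sum of the degrees in $\mathcal G$ over the $j$-th component, and let $V$ be the same sum over $G_N$. The ITE estimator minimizes [13, Equation (10)]

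$$\mathbb H(x)=V^{2q}\prod_{j=1}^q V_j^{2(N_j-1)}.\tag{2}$$

## 4 ALGORITHM FOR LEAFLESS TREES

Assume $c<(d-1)b$, and fix $b'$ with $c/(d-1)<b'<b$. Let $\rho$ be the largest integer with $2dcF(2\rho)\le N$, and let $s=\lceil\sigma(\rho)\rceil$.

Call a node $x$ *balanced* if it has degree $d$ and each branch at $x$ contains at least $b'f(s)$ nodes at distance $s$ from $x$ and at least $b'f(\rho)$ nodes at distance $\rho$ from $x$.

For a balanced node $x$ and its $j$-th branch, generate a random ray as follows. Go from $x$ to a uniformly chosen node of the branch at distance $s$. Then repeatedly step to a uniformly chosen neighbor farther from $x$. For $y\ne x$, let $\theta_{x,j}(y)$ be the probability that the ray visits $y$, and put $\theta_{x,j}(x)=0$.

> **ALGORITHM 1: Flow Estimator**
>
> 1. List the *candidates*: the balanced nodes $x$ with $B(x,\rho)\subseteq G_N$.
> 2. For each candidate, compute $Z_{x,j}=\sum_{y\in G_N}\theta_{x,j}(y)$ and $Z_x=\min_j Z_{x,j}$.
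> 3. Return a candidate maximizing $Z_x$, with ties broken uniformly. If there is none, or if $N$ is too small to give $\rho\ge1$, return a uniform infected node.

The number $Z_{x,j}$ is the mean number of steps for which the ray stays in $G_N$. For a branch pointing away from the source, it estimates how long $x$ has been infected. Candidacy and the weights of infected nodes can be read from the observation. A bounded number of traversals per node suffices, so the algorithm uses $O(N^2)$ arithmetic operations.

## 5 MAIN RESULTS

### 5.1 Complete Detection on General Trees

**Theorem 1.** *Suppose that $c<(d-1)b$ and $\sqrt r\,g'(r)\to0$. On every tree in $\mathcal T$, the rumor center satisfies $\lim_{N\to\infty}\mathbf P_c=1$. This holds for any i.i.d. nonnegative spreading times of mean one and finite variance. It also holds for snapshots at a deterministic time $t\to\infty$.*

The front of the infection fluctuates by about $\sqrt t$ levels, and the hypothesis makes the effect on volume negligible. The proof is in Section 6.1.

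### 5.2 Complete Detection on Leafless Trees

**Theorem 2.** *Suppose that $c<(d-1)b$ and $\sqrt{\sigma(r)}\,g'(r)\to0$. On every tree in $\mathcal L$, the flow estimator satisfies $\lim_{N\to\infty}\mathbf P_c=1$.*

After $s$ levels, a leafless branch offers about $f(s)$ disjoint rays. Averaging over them dates the infection with variance of order $s+r/f(s)$, and $s=\sigma(r)$ equalizes the two terms. The proof is in Section 6.2.

### 5.3 Optimality of Both Thresholds

**Theorem 3.** *Let $b<c$. Put $R(r)=r$ for the class $\mathcal T$, and $R(r)=\sigma(r)$ for the class $\mathcal L$. If $\limsup_{r\to\infty}R(r)g'(r)^2>0$, then there are $\delta>0$ and a tree in the class, of maximum degree at most $\max(d,4)$, on which every estimator satisfies*

$$\liminf_{N\to\infty}\mathbf P_c\le1-\delta.$$

*If the limit superior is infinite, the tree can be chosen so that every estimator satisfies $\liminf_{N\to\infty}\mathbf P_c=0$.*

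The proof is in Section 6.3. Together, the three theorems give exact criteria.

**Corollary 1.** *Let $b<c<(d-1)b$. Some estimator achieves complete detection on every tree in $\mathcal T$ if and only if $\sqrt r\,g'(r)\to0$. Some estimator achieves it on every tree in $\mathcal L$ if and only if $\sqrt{\sigma(r)}\,g'(r)\to0$.*

Table 1 lists examples, with profiles modified on a bounded interval where necessary. For $g(r)=r^\beta$ we have $\sigma(r)\sim(\ln r)^{1/\beta}$. For $g(r)=r/\ln^\beta r$ we have $g'(r)\sim\ln^{-\beta}r$ and $\sigma(r)\sim\ln r\,(\ln\ln r)^\beta$.

**Table 1.** Possibility of complete detection when $b<c<(d-1)b$

| Growth $f(r)$ | All trees | Leafless trees |
|---|---|---|
| $r^\alpha$, $\alpha>0$ (known [9, 10]) | yes | yes |
| $\exp(r^\beta)$, $0<\beta<1/2$ | yes | yes |
| $\exp(r^\beta)$, $1/2\le\beta<1$ | no | yes |
| $\exp(r/\ln^\beta r)$, $\beta>1/2$ | no | yes |
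| $\exp(r/\ln^\beta r)$, $0<\beta\le1/2$ | no | no |

### 5.4 The Range of the ITE Estimator

Theorem 3 of [13] asserts complete detection by ITE on geometric trees whenever $b(d-1)>c\log_{d-1}c$. Its proof compares the source with a node having $c$ children. The definition of a geometric tree, however, permits more children at greater depths, and this matters.

**Proposition 1.** *There is a geometric tree with $\alpha=2$, $b=c=1$ and $d=3$ on which the ITE estimator satisfies $\mathbf P_c\to0$.*

These parameters satisfy the condition of [13]. The next theorem repairs the statement and extends it beyond polynomial growth.

**Theorem 4.** *Suppose that $\sqrt r\,g'(r)\to0$, and let $k\ge1$ satisfy*

$$c\le k(d-1)b,\qquad c\ln k<b(d-1)\ln(d-1).\tag{3}$$

*On every tree in $\mathcal T$ whose non-source nodes have at most $k$ children, the ITE estimator satisfies $\lim_{N\to\infty}\mathbf P_c=1$.*

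When $k=c$ and $b(d-1)\ge1$, condition (3) is exactly the condition of [13]. The growth hypothesis cannot be weakened, even on leafless trees.

**Theorem 5.** *Let $b<c$ and $\limsup_{r\to\infty}r\,g'(r)^2>0$. There is a tree in $\mathcal L$, whose non-source nodes have at most two children, on which both the rumor center and the ITE estimator satisfy $\liminf_{N\to\infty}\mathbf P_c<1$.*

In the third and fourth rows of Table 1, the flow estimator therefore succeeds on trees where both earlier estimators fail. These results are proved in Sections 6.4 and 6.5.

## 6 PROOFS

We write $o_P(N)$ for a quantity whose ratio to $N$ tends to zero in probability, and put $r_N=\min\{r\in\mathbb N:W(r)\ge N\}$. Implied constants may depend on the tree.

### 6.1 Proof of Theorem 1

The following lemma, proved below, shows that the infected set is nearly a ball in volume.

**Lemma 1.** *Let $\mathcal G\in\mathcal T$ and $\sqrt r\,g'(r)\to0$, and let the spreading times be as in Theorem 1. Then*

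$$\mathbb E|B(t)\setminus I_t|+\mathbb E|\bar I_t\setminus B(t)|=o(W(t)).\tag{4}$$

*Moreover, $W(r_N)\sim N$ and $|B(r_N)\setminus G_N|+|\bar G_N\setminus B(r_N)|=o_P(N)$.*

Let $m_i$ be the number of infected nodes in the $i$-th branch at $v^*$. By Lemma 1 and Definition 2,

$$b-o_P(1)\le \frac{m_i}{F(r_N)}\le c+o_P(1).\tag{5}$$

Since $c<(d-1)b$, w.h.p. $m_i<\sum_{j\ne i}m_j$ for every $i$. The source is then the unique rumor center. For a deterministic time, use (4) in the same way. ∎

*Proof of Lemma 1.* Let $S_r$ be a sum of $r$ spreading times, and let $\mu_2$ be the second moment of one spreading time. Level $r$ has $O(f(r))$ nodes. First let $t$ be an integer. Chebyshev's inequality gives

$$\mathbb E|B(t)\setminus I_t|\le O(f(t))\sum_{j=0}^{t-1}\mathbb P(S_{t-j}>t)\le O(f(t))\Big(1+\sum_{j\ge1}\min\{1,\mu_2t/j^2\}\Big)=O(\sqrt t f(t)).$$

For $\lambda>0$ we have $\mathbb Ee^{-\lambda S_1}\le\exp(-\lambda+\lambda^2\mu_2/2)$. Taking $\lambda=t^{-1/2}$ gives, for large $t$ and all $j\ge0$,

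$$\mathbb P(S_{t+j}\le t)\le e^{\mu_2/2}e^{-j/(2\sqrt t)}.$$

A node at level $t+j+1$ lies in $\bar I_t$ exactly when its parent is infected. Since eventually $g'(t)\le1/(4\sqrt t)$, inequality (1) yields

$$\mathbb E|\bar I_t\setminus B(t)|\le O(f(t))\sum_{j\ge0}e^{(j+1)g'(t)-j/(2\sqrt t)}=O(\sqrt t f(t)).$$

For each fixed $K$, (1) also shows that $f(r)\sim f(t)$ uniformly for $t-K\sqrt t\le r\le t$. Hence $W(t)\ge(db-o(1))K\sqrt t f(t)$. As $K$ is arbitrary, $\sqrt tf(t)=o(W(t))$. This proves (4) for integers and shows that $W(t+1)\sim W(t)$. Real $t$ follow by monotonicity, and $W(r_N)\sim N$.

Fix $\varepsilon\in(0,1)$, and choose integers $t_\pm$ with $W(t_\pm)\sim(1\pm\varepsilon)N$. By (4), w.h.p. $|I_{t_-}|<N<|I_{t_+}|$, so $I_{t_-}\subseteq G_N\subseteq I_{t_+}$. Using (4) again, each of $|B(r_N)\setminus G_N|$ and $|\bar G_N\setminus B(r_N)|$ is at most $\varepsilon N+o_P(N)$. Let $\varepsilon\to0$. ∎

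### 6.2 Proof of Theorem 2

We use two lemmas, proved at the end of this subsection.

**Lemma 2.** *Consider a sequence of rooted trees and integers $r\to\infty$ with $\ln W(2r)=o(r)$. W.h.p., the infection time of every node in $B(2r)$ is within $r/6$ of its level. If $W(r-1)<N\le W(r)$, then w.h.p. $B(2r/3)\subseteq G_N\subseteq B(4r/3)$.*

**Lemma 3.** *Let $x$ be balanced, and suppose that its $j$-th branch does not contain $v^*$. Put $\mathcal E=\sum_{y\in B(L)}\theta_{x,j}(y)^2$. For $|\lambda|\le1/2$,*

$$\mathbb E\Big[e^{\lambda(Z_{x,j}-(\tau_N-S(x))_+)}\,\mathbf 1\{G_N\subseteq B(L)\}\Big]\le e^{\lambda^2\mathcal E}.$$

Choose $c'$ with $c<c'<(d-1)b'$, and put

$$\gamma=g'(\rho),\qquad \kappa=\ln\frac{(d-1)b'}{c'}>0,\qquad \ell_0=\kappa/\gamma.$$

The hypothesis gives $s\gamma^2\to0$. For large $N$, the source is balanced, and $n_i(r)\le c'f(r)$ for all $r\ge\rho$.

*Step 1: The scale.* For large $r$ we have $\frac12dbF(r)\le W(r)<2dcF(r)$, so $r_N>2\rho$. Let $K=3\lceil4c/b\rceil$. Since $f$ is increasing,

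$$W(K\rho)\ge 2dcF(3\rho)>N,$$

so $r_N\le K\rho$. By Lemma 2, the event

$$\Omega=\{B(\rho)\subseteq G_N\subseteq B(L)\},\qquad L=2K\rho,$$

holds w.h.p. On $\Omega$, the source is a candidate.

*Step 2: Other balanced nodes are distant and few.* Let $x\ne v^*$ be balanced and at level $\ell$. Call its $d-1$ branches away from the source *forward*. They contribute at least $(d-1)b'f(\rho)$ nodes to level $\rho+\ell$ of a single branch at $v^*$. By (1),

$$(d-1)b'f(\rho)\le c'f(\rho+\ell)\le c'f(\rho)e^{\gamma\ell}.$$

Hence $\ell\ge\ell_0$.

Now let $\mathcal C$ be the set of balanced nodes at levels $1,\dots,\ell$. They have at least $2|\mathcal C|$ forward branches in total. To each such branch that meets $\mathcal C$, assign a node of $\mathcal C$ in it of least level. This assignment is injective, because the assigned node determines its nearest proper ancestor in $\mathcal C$, and hence the branch.

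At least $|\mathcal C|$ forward branches therefore avoid $\mathcal C$, and these are pairwise disjoint. Since the tree has no leaves, each contains at least $b'f(\rho)$ nodes at level $\rho+\ell$. Consequently,

$$|\mathcal C|\le\frac{dc'f(\rho+\ell)}{b'f(\rho)}\le\frac{dc'}{b'}e^{\gamma\ell}.\tag{6}$$

*Step 3: Comparing scores.* The weights $\theta_{x,j}$ sum to one at each positive distance from $x$. Beyond distance $s$, each weight is at most $1/(b'f(s))$. As $sf(s)\ge\rho$, the energy in Lemma 3 satisfies

$$\mathcal E\le s+\frac{L}{b'f(s)}\le\Big(1+\frac{2K}{b'}\Big)s,$$

uniformly in $x$ and $j$.

Fix a constant $A>4$ and put $\lambda=A\gamma$. For large $N$, we have $\lambda\le1/2$ and $e^{\lambda^2\mathcal E}\le2$. Lemma 3 with $-\lambda$ and Markov's inequality give

$$\mathbb P\big(\Omega,\ Z_{v^*}\le\tau_N-\ell_0/4\big)\le2de^{-A\kappa/4}.\tag{7}$$

For a balanced node $x$ at level $\ell\ge\ell_0$, fix a forward branch $j$. If $x$ is a candidate and $Z_x\ge\tau_N-\ell/4$, then either $S(x)\le\ell/2$ or $Z_{x,j}-(\tau_N-S(x))_+\ge\ell/4$. Chernoff's bound and Lemma 3 show that this happens together with $\Omega$ with probability at most

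$$e^{-\ell/8}+2e^{-\lambda\ell/4}\le3e^{-A\gamma\ell/4}.$$

Group the balanced nodes by level into the intervals $[m\ell_0,(m+1)\ell_0)$, $m\ge1$. If $\Omega$ holds, and neither the event in (7) nor any of the events just bounded occurs, the source has the strictly largest score. By (6),

$$\limsup_{N\to\infty}(1-\mathbf P_c)\le2de^{-A\kappa/4}+\frac{3dc'}{b'}\sum_{m\ge1}e^{(m+1)\kappa-Am\kappa/4}.$$

The estimator does not depend on $A$, and the right side tends to zero as $A\to\infty$. ∎

*Proof of Lemma 2.* A unit exponential variable $\xi$ satisfies $\mathbb Ee^{\lambda(\xi-1)}\le e^{\lambda^2}$ for $|\lambda|\le1/2$. Chernoff's bound with $\lambda=\pm1/24$ shows that the first assertion fails with probability at most $2W(2r)e^{-r/288}=o(1)$.

Suppose that it holds. All of $B(r)$ is infected by time $7r/6$, and $G_N$ contains a node at level $r$. Thus $5r/6\le\tau_N\le7r/6$, which gives both inclusions. ∎

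*Proof of Lemma 3.* Write $\theta=\theta_{x,j}$, and consider

$$\Pi_t=e^{-\lambda(t-S(x))_+}\prod_{y\in I_t}(1+\lambda\theta(y)).$$

This equals one until $x$ is infected. Afterwards, each ray from $x$ into the branch leaves $I_t$ exactly once. The weights of the uninfected neighbors of $I_t$ therefore sum to one.

Each such neighbor $y$ is infected at rate one, and its infection multiplies $\Pi_t$ by $1+\lambda\theta(y)$. The jumps have total drift $\lambda\Pi_t$, which cancels the drift of the exponential factor. Up to $\tau_N$, the infected set is a Markov chain with finitely many states. Hence the stopped process is a nonnegative martingale, and $\mathbb E\Pi_{\tau_N}\le1$. The claim follows from $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. ∎

### 6.3 Proof of Theorem 3

We build the tree in stages. Each stage creates several symmetric copies of the source, without violating the growth bounds.

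For probability laws $Q,Q'$, let $\mathrm{Aff}(Q,Q')=\int\sqrt{dQ\,dQ'}$. Affinity is multiplicative over products and does not decrease when the same Markov kernel is applied to both laws. Also, total variation distance is at most $\sqrt{1-\mathrm{Aff}^2}$ [11, Section 2.4]. The following lemma is proved at the end of this subsection.

**Lemma 4.** *Let $\mathcal K$ be a subtree of a finite tree, containing $u$ and $u'$. Suppose that the edges leaving $\mathcal K$ begin paths of lengths $L_1,\dots,L_p\ge3$ whose interior nodes have degree two. Let $U$ be the union of $\mathcal K$ and these paths. Let $Q,Q'$ be the laws of the infection times outside $U$ under the sources $u,u'$. If $D$ is the total spreading time between $u$ and $u'$, then for $0<z\le\min_iL_i/2$,*

$$\mathrm{Aff}(Q,Q')\ge\mathbb P(D\le z)\exp\Big(-z^2\sum_i\frac1{L_i}\Big).$$

*Step 1: Admissible trees.* Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)b\le c$, and put $n(r)=\lceil bf(r)\rceil$. Fix $r_0$ such that, for all $r\ge r_0$,

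$$bf(r)\ge4/\varepsilon,\qquad n(r)\le2^{r-1},\qquad n(r+1)\le(1+\varepsilon/4)n(r).$$

In particular, $n(r)\le2bf(r)$ and $n(r+1)\le2n(r)-1$ for these $r$.

Call a rooted tree of height $a\ge r_0$ *admissible* if its root has degree $d$ and

$$n(r)\le n_i(r)\le(1+\varepsilon)n(r)\qquad(r_0\le r\le a,\ 1\le i\le d).$$

In the leafless case, require also that all leaves lie at level $a$. An infinite tree with arbitrarily large admissible balls about its root belongs to the desired class.

Start with an admissible tree of height $r_0$ whose non-root nodes below level $r_0$ have one or two children. Any admissible tree can be extended by the rule $n_i(r+1)=\max\{n_i(r),n(r+1)\}$, giving each node one or two children. We may thus begin each stage with an admissible tree $T_0$ of arbitrarily large height $a$, with $n_i(a)=n(a)$ for all $i$.

*Step 2: A tree with bottlenecks.* Keep $T_0$ fixed, and let $\rho$ and $s\le\rho/8$ be large integers. We extend $T_0$ to a tree $H$ of height $\rho$. In each branch, one chosen level-$a$ node starts the *late family*, and the other level-$a$ nodes start the *early family*. Their sizes at level $r\in[a,\rho]$ are $Y(r)$ and $X(r)$, where

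$$Y(r)=\begin{cases}\lceil y2^{r-s}\rceil,&r\le s,\\ y+n(r)-n(s),&r\ge s,\end{cases}$$

and

$$\begin{aligned}&y=n(s),&&X(r)=n(r)-Y(r)&&\text{for }\mathcal T,\\&y=\lceil\varepsilon n(s)/4\rceil,&&X(r)=n(\min\{r,s\})-1&&\text{for }\mathcal L.\end{aligned}$$

Since $\log_2y=o(s)$, we have $Y(r)=1$ for $r\le s/2$. Since $n(s)2^{r-s}\le n(r)$ for $a\le r\le s$, we have $Y\le n$ and

$$n(r)\le X(r)+Y(r)\le(1+\varepsilon/2)n(r).\tag{8}$$

Neither family more than doubles in one step. For $Y$ and $r<s$ this is immediate. For $r\ge s$, it follows from $Y(r)\ge\varepsilon n(r)/4$. For $X$, it follows from $n(r+1)\le2n(r)-1$ and, when $r<s$, from $2Y(r)-Y(r+1)\le1$.

We can therefore realize these sizes as follows. When a family's size does not decrease, give each node one or two children. When it decreases, give each node zero or one child. Use isomorphic late families in all branches. In the leafless case both sizes are nondecreasing, so no leaves appear before level $\rho$.

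We record one consequence. An *antichain* is a set of nodes none of which is an ancestor of another. Within a family, an antichain at levels at most $r$ has size at most the family's initial size plus the sum of its positive increments up to level $r$. This is at most $Y(r)\le n(r)$ for a late family. It is at most $n(r)$ for an early family, whose increments do not exceed those of $n$. Hence:

$$\text{every antichain of $H$ within levels $a,\dots,r$ has at most $2dn(r)$ nodes.}\tag{9}$$

*Step 3: Symmetric copies.* Let $M=2^m\ge2$, and suppose that $a$ was chosen with $\varepsilon n(a)\ge8M$. Set

$$h=\Big\lceil\frac{\ln(16dM/\varepsilon)}{g'(\rho)}\Big\rceil,$$

so that $h\to\infty$ as $\rho\to\infty$. Fix a level-$a$ node $x$ of $T_0$. Take $M$ copies of $H$, with roots $u_1,\dots,u_M$, and a perfect binary tree with $M$ leaves. Join its $j$-th leaf to the $j$-th copy of $x$ by a path of length $h$. Call the binary tree with these paths the *connector*, and call the whole tree $J$. The automorphisms of $J$ act transitively on $u_1,\dots,u_M$.

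Let $T_1$ be the ball of radius $\rho$ about $u_1$ in $J$. It agrees with $T_0$ through level $a$. We check that it is admissible by counting, at each level $r\in(a,\rho]$, the nodes outside the first copy.

The connector contributes at most $M\le\varepsilon n(r)/8$ nodes. The other copies contribute nothing unless $r\ge a+2h$. In that case, the nodes contributed by one copy are equidistant from its node $x$, and have level at most $r-2h$ within that copy. Those outside its $T_0$ form an antichain. By (9), the other copies contribute at most

$$M|T_0|+2dM\,n(r-2h).$$

For large $\rho$, the first term is at most $\varepsilon n(2h)/8\le\varepsilon n(r)/8$. By (1), the second is at most

$$4dMe^{-2hg'(\rho)}n(r)\le\varepsilon n(r)/4.$$

Together with (8), this proves the required level bounds. In the leafless case, every leaf of $J$ is at distance at least $\rho$ from $u_1$. Thus $T_1$ is admissible.

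*Step 4: The copies are hard to distinguish.* Both $g'(r)$ and $R(r)/r$ are nonincreasing, so the limit superior in the theorem can be taken along integers. Let $\rho\to\infty$ along integers with $R(\rho)g'(\rho)^2\ge\Lambda$, for a fixed $\Lambda>0$. Write $R=R(\rho)$ and take $s=\lfloor R/8\rfloor$. With $T_0$ and $M$ fixed, $h=O(\sqrt R)$.

Let $\mathcal K$ consist of the connector and, in each copy, $T_0$ and the early families through level $s$. Two kinds of unbranched paths leave $\mathcal K$:

- The $dM$ late families run from level $a$ to level $\lfloor s/2\rfloor$. These paths have length at least $R/20$.
- In the leafless case only, the early families give paths from level $s$ to level $\lfloor\rho/4\rfloor$. These have length at least $\rho/10$. Their number is at most $dMn(s)\le2bdMf(R)=2bdM\rho/R$.

In the general case $X(s)=0$, so there are no further edges leaving $\mathcal K$. In both cases,

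$$\sum_i\frac1{L_i}\le\frac{20(1+b)dM}{R}.$$

The distance between two of the roots is at most $2h+2a+2m$, so their passage time is at most $3h$ w.h.p. Let $Q_j$ be the law of the infection times outside $U$ under source $u_j$. Lemma 4 with $z=3h$ gives

$$\mathrm{Aff}(Q_1,Q_j)\ge a_\rho:=(1-o(1))\exp\big(-180(1+b)dMh^2/R\big).\tag{10}$$

Take $N=|B(u_1,\lfloor\rho/2\rfloor)|$. The set $U$ lies within distance $\rho/4+o(\rho)$ of each $u_j$. Admissibility and symmetry allow us to apply Lemma 2 under each source $u_j$. It shows that w.h.p. $U\subseteq G_N$ and $\bar G_N\subseteq B(u_j,\rho)$.

When $U\subseteq G_N$, the set $G_N$ consists of $U$ and the $N-|U|$ earliest nodes outside $U$. It is then the same function of the outside infection times for all $M$ sources.

By symmetry, an estimator has the same success probability $\pi$ on $J$ under each source $u_j$. Under $Q_1$, its probabilities of selecting $u_1,\dots,u_M$ sum to at most one. Changing from $Q_1$ to $Q_j$ for each $j\ge2$ gives

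$$\pi\le\frac1M+\Big(1-\frac1M\Big)\sqrt{1-a_\rho^2}+o(1).\tag{11}$$

Since $\bar G_N\subseteq T_1$ w.h.p. under source $u_1$, the same bound holds for $\mathbf P_c$ on every tree whose radius-$\rho$ ball is $T_1$. The error terms depend on neither the estimator nor the extension.

*Step 5: Iteration.* Repeat the construction, starting each stage from an extension of the preceding $T_1$. The union belongs to the desired class. The source and its copies have degree $d$, and every other node has degree at most four.

If the limit superior is positive, use $M=2$ at every stage. For large $\rho$ we have $h^2/R\le2\ln^2(32d/\varepsilon)/\Lambda$. Thus (10) is bounded below by a positive constant independent of the stage, and (11) is at most $1-\delta$ for a fixed $\delta>0$.

If the limit superior is infinite, use $M=2^k$ at stage $k$. Choose $\rho$ along a sequence with $Rg'(\rho)^2\to\infty$. Then $h^2/R\to0$ and $a_\rho\to1$, so (11) can be made at most $2^{1-k}$. ∎

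*Proof of Lemma 4.* Use the same spreading times inside $\mathcal K$ for both sources, and condition on them. The two infection times of any node of $\mathcal K$ differ by at most $D$. The infection times at the far ends of the paths are then independent shifted gamma variables, with shapes $L_i$. Their shifts under the two sources differ by at most $D$.

Let $\Gamma$ have the gamma density $p$ with shape $L\ge3$, and let $|w|\le L/2$. Jensen's inequality and $\mathbb E\Gamma^{-2}=1/((L-1)(L-2))$ give

$$\begin{aligned}\int\sqrt{p(t-w/2)p(t+w/2)}\,dt&=\mathbb E\Big(1-\frac{w^2}{4\Gamma^2}\Big)_+^{(L-1)/2}\\&\ge\Big(1-\frac{w^2}{4(L-1)(L-2)}\Big)^{(L-1)/2}\ge e^{-w^2/L}.\end{aligned}$$

The last step uses $1-v\ge e^{-2v}$ for $0\le v\le1/2$, and $4(L-2)\ge L$.

Multiply over the paths and average over the spreading times in $\mathcal K$. This gives the claimed bound for the joint law of those times and the infection times at the path ends. The infection times outside $U$ are obtained from these variables by the same Markov kernel under both sources. ∎

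### 6.4 Proofs of Theorem 4 and Proposition 1

In the notation of (2), let $\eta(x)$ be the Shannon entropy, in natural units, of the proportions $N_j/(N-1)$. On a bounded-degree tree, uniformly in $x$,

$$\tfrac12\ln\mathbb H(x)=\sum_jN_j\ln V_j+O(\ln N).\tag{12}$$

We have $V_j=2N_j-1+e_j$, where $e_j$ counts the boundary edges of the $j$-th component. Hence

$$-\ln2\le N_j\ln\frac{V_j}{2N_j}\le\frac{e_j}2.$$

When $\sqrt r\,g'(r)\to0$, Lemma 1 shows that there are $o_P(N)$ boundary edges. Therefore, uniformly in $x$,

$$\tfrac12\ln\mathbb H(x)=(N-1)\big[\ln(2(N-1))-\eta(x)\big]+o_P(N).\tag{13}$$

*Proof of Theorem 4.* Put $p_i=m_i/(N-1)$ and

$$\phi(z)=-z\ln z-(1-z)\ln(1-z)+z\ln k.$$

A node $x$ in the $i$-th branch has at most $k$ forward branches, of total proportion $z\le p_i$. Thus $\eta(x)\le\phi(z)$.

The function $\phi$ is continuous on $[0,1]$ and increasing on $[0,k/(k+1)]$. By (5) and the first inequality in (3), $p_i\le k/(k+1)+o_P(1)$. It follows that $\eta(x)\le\phi(p_i)+o_P(1)$, uniformly over the branch.

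Writing $M_i=\sum_{j\ne i}m_j$, we have

$$(N-1)\big[\eta(v^*)-\phi(p_i)\big]=\sum_{j\ne i}m_j\ln\frac{M_i}{m_j}-m_i\ln k.$$

The sum on the right is nondecreasing in each $m_j$, since its partial derivative is $\ln(M_i/m_j)$. By (5), the right side is at least

$$F(r_N)\big[b(d-1)\ln(d-1)-c\ln k-o_P(1)\big].$$

Also $N\le(dc+o(1))F(r_N)$. By (3), w.h.p. $\eta(v^*)$ exceeds every other entropy by a fixed positive constant. Equation (13) completes the proof. ∎

*Proof of Proposition 1.* Give each of the three branches exactly $r^2$ nodes at distance $r\ge1$ from its first node. In the first branch, let three of the four nodes at distance two start unbranched rays. Let the fourth node, $u$, have six children. For $r\ge3$, their six subtrees share the remaining $r^2-3$ nodes as equally as possible. All of this can be realized with bounded degrees.

By Lemma 1, the proportions at $v^*$ converge in probability to $(1/3,1/3,1/3)$. At $u$, one proportion converges to $2/3$ and the other six converge to $1/18$. Hence

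$$\eta(v^*)\to\ln3,\qquad\eta(u)\to\ln3+\tfrac13\ln\tfrac32$$

in probability. By (13), w.h.p. $\mathbb H(u)<\mathbb H(v^*)$. ∎

### 6.5 Proof of Theorem 5

Use the leafless tree $H$ from Step 2 of Section 6.3, with $s=\lfloor\rho/8\rfloor$ and without copies. It is admissible by (8). Let $\rho\to\infty$ along integers with $\rho g'(\rho)^2\ge\Lambda>0$. Let $w_i$ be the level-$\lfloor s/2\rfloor$ node of the $i$-th late family.

At most $E=|T_0|+d\rho n(s)$ nodes of $H$ lie outside the subtrees rooted at the $w_i$. Put $Y_*=Y(\lfloor\rho/2\rfloor)$. By (1), for large $\rho$,

$$\ln(Y_*/E)\ge(3\rho/8-1)g'(\rho)-O(\ln\rho)\ge\tfrac14\sqrt{\Lambda\rho}.\tag{14}$$

Let $\mu(m)$ be the smallest median of the time, measured from $S(w_i)$, needed to infect $m$ nodes of the subtree rooted at $w_i$. It is nondecreasing in $m$ and does not depend on $i$. By Lemma 2, $0\le\mu(m)\le\rho$ for $m\le Y_*$.

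Fix a large integer $q\ge d$, and consider the sequence $E,qE,q^2E,\dots$. By (14) and the pigeonhole principle, some $m\ge E$ with $qm\le Y_*$ satisfies

$$\mu(qm)-\mu(m)\le C\sqrt\rho,\qquad C=5\ln q/\sqrt\Lambda.$$

The times $S(w_i)$ are independent gamma variables of shape $\lfloor s/2\rfloor\sim\rho/16$. By the central limit theorem, there is $\delta>0$, depending only on $C$ and $d$, such that with probability at least $\delta$,

$$S(w_1)+C\sqrt\rho<S(w_i)\qquad\text{for all }i\ge2.$$

Independently, with probability at least $2^{-d}$, the first subtree takes at most $\mu(qm)$ to reach size $qm$, and each other subtree takes at least $\mu(m)$ to reach size $m$.

On both events, at most $N=(q+d)m$ nodes are infected when the first subtree reaches size $qm$. So one branch at $v^*$ contains a fraction at least $q/(q+d)$ of $G_N$. Since $N\le2Y_*\le W(\rho/2)$, Lemma 2 shows that extending $H$ changes the probability of this conclusion by $o(1)$.

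Iterating as in Section 6.3 gives a tree in $\mathcal L$ whose non-source nodes have at most two children. For infinitely many $N$, with probability at least $2^{-d-1}\delta$, one branch at its source holds a fraction at least $q/(q+d)$ of $G_N$. Choose $q$ so large that this fraction exceeds $1/2$ and forces $\eta(v^*)\le1/4$. On this event the source is not a rumor center.

For ITE, let $x$ be a centroid of $G_N$, so that every component of $G_N-x$ has at most $N/2$ nodes. Then $\eta(x)\ge\ln2-o(1)$. In this tree, $2N_j-1\le V_j\le3N_j+d$ at every node. Equation (12) therefore gives, on the same event,

$$\frac{\ln\mathbb H(v^*)-\ln\mathbb H(x)}{2(N-1)}\ge\ln\frac23+\eta(x)-\eta(v^*)-o(1)\ge\ln\frac43-\frac14-o(1).$$

This is positive for large $N$, so the ITE estimator also misses the source. ∎

## 7 CONCLUSION

Under the balance condition $b<c<(d-1)b$, for concave growth exponents and exponential spreading times, we have found the exact range of growth that permits complete detection. The criterion is $\sqrt r\,g'(r)\to0$ on general trees and $\sqrt{\sigma(r)}\,g'(r)\to0$ on leafless trees. The rumor center reaches the first threshold, as does the ITE estimator under the hypotheses of Theorem 4. The flow estimator reaches the second. We do not know whether the second threshold can be reached without knowledge of the growth parameters, or for non-exponential spreading times.
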